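# THE OPTIMAL COST OF SAMPLING UNDER THE CONDITIONS FOR RAPID MIXING OF TEMPERING

Claude

*Autonomous unpublished manuscript*

Woodard, Schmidler and Huber bound the spectral gaps of tempering chains with $N+1$ temperatures using four quantities: the gap $g$ within modes, the gap $h$ among modes at the highest temperature, the overlap $\delta$, and the persistence $\gamma$ of the mode probabilities. We ask how well any algorithm can do under these conditions, given a warm start at the highest temperature and black-box access to the kernels and normalized densities. For $N\ge20$, $\gamma\ge2^{-N/4}$ and $g,h,\delta$ below an absolute constant, we show that the worst-case number of kernel steps needed for one sample of small constant error has exact order $(N^2/\delta+1/h)/(\gamma g)$. Simulated tempering, with extra weight on the two extreme temperatures, attains this order. The lower bound holds for tempered densities and all adaptive algorithms, and it remains quadratic in $N$ for symmetric targets.

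**1. Introduction.** Markov chain Monte Carlo is the standard way to sample the distributions of Bayesian inference and statistical physics. When the target has several modes, a chain with local moves may explore each mode quickly and yet almost never pass between them. A common remedy is to introduce densities $\pi_0,\dots,\pi_N$ leading from a flattened version of the target to the target itself, with a Markov kernel for each.

These ingredients can be combined in many ways. Simulated tempering [13] lets the index perform a random walk, parallel tempering [6] exchanges states between indices, and sequential Monte Carlo [3] carries a population along the sequence. Nonreversible schemes [17] aim to avoid the $N^2$ steps that a random walk needs to cross it. It is natural to ask which combination has the best guarantee when the kernels are only known to mix within modes.

Woodard, Schmidler and Huber [18] identified four conditions under which tempering is efficient. With $g,h,\delta,\gamma$ as above and $J$ modes, their Corollary 3.1 bounds the relaxation time of simulated tempering by a constant times
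$$\frac{N^5J^3}{\gamma^{J+3}\delta^3gh}.$$
Ge, Lee and Risteski [4, 5] removed the exponential dependence on $J$ for simulated tempering. For parallel tempering, Lee and Shen [11] replaced $\gamma^{J+3}$ by $\gamma^{O(\log N)}$. Son [16] and Rudzis [15] give polynomial bounds for particular classes of targets. For sequential Monte Carlo, Mathews and Schmidler [14] and Lee and Santana-Gijzen [10] obtain bounds from local mixing, bounded density ratios and the smallest mode probability.

Most results in the opposite direction concern a particular kind of algorithm, such as tempering chains [2, 11, 19] or myopic particle filters [7]. For arbitrary algorithms, [5] gives an exponential lower bound for perturbed normal mixtures with unequal covariances. Kolmogorov [9] and Guo et al. [8] give oracle lower bounds for the different problem of estimating a partition function. We know of no earlier result that determines the cost of sampling under the conditions of [18].

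We show that this cost has order
$$(1)\qquad K=\frac1{\gamma g}\left(\frac{N^2}{\delta}+\frac1h\right)$$
when $N\ge20$, $g,h,\delta\le2^{-11}$ and $\gamma\ge2^{-N/4}$ (Corollary 3.1). The main result is the lower bound, Theorem 3.1. It applies to every algorithm that starts from a warm point for $\pi_0$ and works by evaluating the densities and running the kernels. In this setting, populations, nonreversibility and adaptation cannot improve on suitably weighted simulated tempering by more than a constant factor in the worst case.

Two constructions carry the proof. The first treats symmetric targets, whose mode probabilities are known in advance. It hides a slow drift of the mode label which takes order $N^2$ steps to correct. The second obtains the product $N^2/\gamma$. Hiding one growing mode among $1/\gamma$ others gives only $N^2/(\gamma\log^2(1/\gamma))$, because large growth is easier to detect. We remove the logarithm by making every candidate shed a sequence of decoy modes.

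Our upper bound, like the simulated tempering chain of [18], uses normalized densities. The lower bound also applies to algorithms that lack the normalizing constants, such as parallel tempering, but we do not determine their optimal cost.

**2. Preliminaries.** Let $(\mathcal X,\mathcal F,\lambda)$ be a measure space with $\mathcal F$ countably generated. For a $\mu$-reversible kernel $P$, write $\mathcal E_P(f)=(f,(I-P)f)_\mu$ and $\mathbf{Gap}(P)=\inf_f\mathcal E_P(f)/\mathrm{Var}_\mu(f)$. The restriction $P|_A$ rejects all moves that leave $A$. Given a partition $\{A_j\}$, the projection $\bar P(i,j)$ is the probability at stationarity of moving to $A_j$, given a start in $A_i$. The letters $c,C$ denote positive absolute constants.

2.1. *The four conditions.* A *system* consists of probability densities $\pi_0,\dots,\pi_N=\pi$ and $\pi_k$-reversible kernels $T_k$. It is *tempered* if $\pi_k\propto\pi^{\beta_k}$ with $0\le\beta_0<\dots<\beta_N=1$. For a partition $\mathcal A=\{A_1,\dots,A_J\}$ with $J\ge2$ and all $\pi_k[A_j]>0$, define as in [18]
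$$\delta(\mathcal A)=\min_{j,\,|k-l|=1}\frac{\int_{A_j}\min\{\pi_k,\pi_l\}\,d\lambda}{\pi_k[A_j]},\qquad \gamma(\mathcal A)=\min_j\prod_{k=1}^N\min\left\{1,\frac{\pi_{k-1}[A_j]}{\pi_k[A_j]}\right\}.$$
Given $g,h,\delta,\gamma\in(0,1]$, we consider systems for which some partition satisfies
$$(2)\qquad\min_{k,j}\mathbf{Gap}(T_k|_{A_j})\ge g,\quad\mathbf{Gap}(\bar T_0)\ge h,\quad\delta(\mathcal A)\ge\delta,\quad\gamma(\mathcal A)\ge\gamma.$$
We call the $A_j$ *modes*. The target is *symmetric* if any two modes are related by a bijection preserving $\lambda$ and $\pi$. A tempered system with a symmetric target has $\gamma(\mathcal A)=1$.

2.2. *Samplers.* A *sampler* is a randomized algorithm that knows $N,g,h,\delta,\gamma$ and keeps a list of points. Initially the list holds one point $x_0$, whose law may be any law with density at most $4\pi_0$. In a *call*, the sampler chooses a listed point $x$ and an index $k$, and a draw from $T_k(x,\cdot)$ is added to the list. For each listed point it sees the vector $(\pi_0(x),\dots,\pi_N(x))$. Finally it outputs a listed point.

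The *cost* of a sampler is the maximum number of calls it makes, and its *error* is the total variation distance between the law of its output and $\pi$. Memory and all other computation are free. Unless stated otherwise, the sampler is not told which mode contains a point. The algorithms in [3, 6, 13, 17], when run with the kernels $T_k$ and initialized from $x_0$, are samplers in this sense.

2.3. *Simulated tempering.* For a probability vector $w$ on $\{0,\dots,N\}$, consider the density $w_k\pi_k(x)$ on pairs $(x,k)$. Let $T$ update $x$ by $T_k$, and let $G$ redraw $k$ from its conditional law given $x$. Define
$$P_w=\frac{I+G}2\cdot\frac{I+T}2\cdot\frac{I+G}2.$$
This kernel is reversible and nonnegative definite, and it makes at most one call per step. For uniform $w$ it is the chain studied in [18].

**3. Bounds on the cost of sampling.** The lower bounds are proved in the range
$$(3)\qquad N\ge20,\qquad g,h,\delta\le2^{-11},\qquad2^{-N/4}\le\gamma\le1.$$
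Some lower limit on $\gamma$ is unavoidable, since $\gamma(\mathcal A)\ge\delta(\mathcal A)^N$ always holds.

THEOREM 3.1. *Assume* (3). *A sampler that has error at most $1/25$ on every tempered system satisfying* (2) *has cost at least $cK$, with $K$ as in* (1).

The matching upper bound needs no restriction on the parameters.

THEOREM 3.2. *For any system satisfying* (2) *and any $w$ with $\min_kw_k\ge1/(3N)$,*
$$\mathbf{Gap}(P_w)\ge2^{-10}\,\gamma g\left(\frac{N^2}\delta+\frac1{w_0h}\right)^{-1}.$$
*For each $\varepsilon\in(0,1)$, simulated tempering gives a sampler of cost at most $CK\log^2(2/\varepsilon)$ that has error at most $\varepsilon$ on all such systems.*

Theorem 3.2 is proved in the Appendix. The argument is a decomposition in the manner of [4, 5], arranged so as to lose only a constant.

COROLLARY 3.1. *Under* (3), *the least cost of a sampler with error at most $1/25$ on all systems satisfying* (2) *lies between $cK$ and $CK$. The same is true for the tempered systems satisfying* (2).

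The lower bound persists for several smaller classes of systems and for stronger samplers.

THEOREM 3.3. *Assume* (3), *and consider samplers with error at most $1/25$ on the indicated tempered systems satisfying* (2).

(a) *If $\gamma=1$, the cost is at least $cK$ for systems with symmetric targets.*

(b) *The cost is at least $c(N^2+1/h)/(\gamma g)$ for systems with $\delta(\mathcal A)\ge1/100$ in which all $T_k$ are Metropolis kernels for one symmetric proposal. This holds even if the sampler may also call the proposal.*

(c) *If $\gamma\le1/64$, the cost is at least*
$$\frac c{\gamma g}\left(\frac{N^2}{\delta\log^2(1/\gamma)}+\frac1h\right)$$
*for systems with $J=2$. With $J$ unrestricted, this bound holds even if the sampler is told the mode of every listed point.*

In (b) the sampler can run Metropolis chains at temperatures of its own choosing, so changing the temperatures does not help. By (c), knowing the partition saves at most a factor of order $\log^2(1/\gamma)$ when $\gamma\le1/64$. When $\gamma=1$ it saves almost a factor of $N$ in the first term, as a standard annealing argument shows (see the Appendix).

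PROPOSITION 3.1. *If $\gamma=1$, a sampler that is told the mode of every listed point can achieve error $1/25$ on all systems satisfying* (2) *at cost at most $Cg^{-1}\big(N\delta^{-1}\log^2(2N/\delta)+h^{-1}\big)$.*

**4. Examples that are costly to sample.** We first construct systems of nested uniform densities. They are converted to tempered systems in Section 5.2.

4.1. *Layered systems.* Fix $0<\rho\le1/32$, $0<a\le1/8$ and a finite set $U$ of *labels*. Take masses $m_i(u)>0$ for $0\le i\le N$ and flows $F_i(u,v)\ge0$ for $0\le i<N$. Put $r_i(u)=\sum_vF_i(u,v)/m_i(u)$, and assume
$$(4)\qquad\sum_uF_i(u,v)=m_{i+1}(v),\qquad F_i(v,v)\ge\frac{m_{i+1}(v)}2,\qquad\frac{m_{i+1}(u)}{m_i(u)},\ r_i(u)\in[\tfrac12,2].$$
Define the stochastic matrices
$$D_i(u,v)=\frac{F_i(u,v)}{r_i(u)m_i(u)},\qquad W_i(v,u)=\frac{F_i(u,v)}{m_{i+1}(v)}.$$

Let $\mathcal X$ be a union of disjoint intervals, or *cells*, $C_{i,u}$ of length $\rho^im_i(u)$, with Lebesgue measure. *Shell* $i$ is $\bigcup_uC_{i,u}$, and the modes are $A_u=\bigcup_iC_{i,u}$. From a point of $C_{i,u}$, the proposal $S$ moves to a uniform point of a cell chosen as follows:

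1. *Descent* (if $i<N$), with probability $a\rho r_i(u)$: the cell $C_{i+1,v}$, where $v\sim D_i(u,\cdot)$.
2. *Ascent* (if $i>0$), with probability $a$: the cell $C_{i-1,v}$, where $v\sim W_{i-1}(u,\cdot)$.
3. *Restart* (if $i=0$), with probability $1/4$: the cell $C_{0,v}$, where $v$ has law proportional to $m_0$.
4. *Refresh*, with the remaining probability, which is at least $1/2$: the cell $C_{i,u}$.

The flow between $C_{i,u}$ and $C_{i+1,v}$ is $a\rho^{i+1}F_i(u,v)$ in each direction, so $S$ has a symmetric density. Let $\pi_k$ be uniform on the union $\mathcal X_k$ of shells $k,\dots,N$. On $\mathcal X_k$, let $T_k$ propose from $S$ and reject moves that leave $\mathcal X_k$. Off $\mathcal X_k$, let it hold. The starting point is uniform on shell $0$.

All our kernels have the following form. The space is a finite union of intervals, called *pieces*, on each of which the stationary density is constant. The kernel either holds or moves to a uniform point of some piece, with probabilities that depend only on the current piece. It acts by a finite matrix on functions that are constant on pieces. On functions with mean zero on every piece, it acts as multiplication by the holding probability. Its spectrum therefore consists of the eigenvalues of that matrix and the holding probabilities.

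LEMMA 4.1. *In a layered system, the starting density is at most $2\pi_0$, and*
$$\min_{k,u}\mathbf{Gap}(T_k|_{A_u})\ge a/4,\qquad\mathbf{Gap}(\bar T_0)\ge1/5,\qquad\delta(\mathcal A)\ge\rho/3.$$
*If $\sum_um_i(u)$ is nondecreasing in $i$ and each sequence $i\mapsto m_i(u)$ is unimodal, then*
$$\gamma(\mathcal A)\ge\min_u\frac{m_0(u)}{\max_im_i(u)}.$$

PROOF. Put $M_k(u)=\sum_{i\ge k}\rho^{i-k}m_i(u)$ and $M_k=\sum_uM_k(u)$. Then
$$m_k(u)\le M_k(u)\le\tfrac{16}{15}m_k(u),\qquad\pi_k[A_u]=M_k(u)/M_k.$$
This gives the bound on the starting density. Restarts give $\bar T_0(u,v)\ge\frac14(\frac{15}{16})^2\pi_0[A_v]$, so $\mathbf{Gap}(\bar T_0)\ge1/5$. Also,
$$\int_{A_u}\min\{\pi_k,\pi_{k+1}\}\,d\lambda=\rho M_{k+1}(u)/M_k.$$
Dividing by either $\pi_k[A_u]$ or $\pi_{k+1}[A_u]$ leaves at least $15\rho/32$.

On its support, $T_k|_{A_u}$ has holding probabilities at most $1/2$. So it suffices to consider functions with value $f_i$ on $C_{i,u}$, and we may take $f_k=0$. Each cell has at most $1/16$ of the length of the preceding one, and an ascent within $A_u$ has probability at least $a/2$. Writing $f_i=(f_i-f_{i-1})+f_{i-1}$ gives
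$$\|f\|_2\le(2\mathcal E(f)/a)^{1/2}+\|f\|_2/4.$$
Hence $\mathrm{Var}(f)\le4\mathcal E(f)/a$.

For the last claim, let $\tilde m_k(u)=M_k(u)/\sum_{i\ge k}\rho^{i-k}$. This is an average of $m_k(u),\dots,m_N(u)$, and for $k<N$ it is a strict convex combination of $m_k(u)$ and $\tilde m_{k+1}(u)$. Thus $\sum_u\tilde m_k(u)$ is nondecreasing, and
$$\frac{\pi_{k-1}[A_u]}{\pi_k[A_u]}\ge\frac{\tilde m_{k-1}(u)}{\tilde m_k(u)}.$$
Fix $u$ and suppose $\tilde m_k<\tilde m_{k+1}$. Then $m_k<\tilde m_k$, so $k$ precedes the peak of $m$. If $k\ge1$, it follows that $m_{k-1}\le m_k<\tilde m_k$, and so $\tilde m_{k-1}<\tilde m_k$. Therefore $\tilde m$ increases only on an initial segment, and by a total factor of at most $\max_im_i/m_0$. □

4.2. *Four constructions.*

4.2.1. *Two modes.* Take $\gamma'\in[2^{-N},1]$ and $U=\{1,2\}$. Let $m_i(1)=1$, let $m_i(2)=(\gamma')^{1-i/N}$, and let $F_i$ be diagonal. Then (4) holds, $\gamma(\mathcal A)\ge\gamma'$ and $\pi[A_2]=1/2$. The target is symmetric if $\gamma'=1$.

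4.2.2. *Two modes joined by a gate.* In the preceding example, split each $C_{0,u}$ into two pieces, one of which is a *gate* $G_u$ of length $\eta\le\gamma'/32$. Replace the restart and refresh moves of shell $0$ as follows. With probability $a$, move to a uniform point of the current cell. From a gate, move with probability $1/4$ to a uniform point of the other gate. With the remaining probability, move to a uniform point of the current piece. Start from the uniform law on $A_1$, whose density is at most $2\pi_0$.

The proposal is still symmetric, and $\delta(\mathcal A)$ and $\gamma(\mathcal A)$ are unchanged. The matrix of $T_0|_{A_u}$ acquires one new eigenfunction, supported on $C_{0,u}$ and of mean zero, with eigenvalue at most $1-a$. So the restricted gaps remain at least $a/4$. Finally,
$$(5)\qquad\mathbf{Gap}(\bar T_0)\ge\bar T_0(2,1)=\frac\eta{4M_0(2)}\ge\frac\eta{5\gamma'}.$$

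4.2.3. *A symmetric target with a hidden drift.* Let $U=\{0,\dots,N-1\}$, $m_i(u)=1$ and $b(z)=z(1-z)$. The nonzero flows are
$$F_i(v-1,v)=b(v/N),\qquad F_i(v,v)=1-b(v/N).$$
Then $r_i(u)=1-b(u/N)+b((u+1)/N)$, so $|r_i(u)-1|\le1/N$ and (4) holds. The target is symmetric.

4.2.4. *A growing mode hidden by decoys.* Take an integer $L$ with $5\le L\le N/4$. The labels are divided into $2^L$ *lanes*, with no flow between lanes. Each lane has a main label $*$ and decoys $0,\dots,L$. We first describe an *ordinary* lane.

Put $n_s=\lceil(N/20)(5/6)^s\rceil$ for $1\le s\le L$, so that
$$N_1:=\sum_sn_s\le N/4+L\le N/2.$$
Divide the first $N_1$ steps $i\to i+1$ into consecutive *stages* of lengths $n_1,\dots,n_L$. Let $\tau_0=0$, let $\tau_i$ increase by $1/n_s$ at each step of stage $s$, and let $\tau_i=L$ for $i\ge N_1$. Let $\varphi$ be the piecewise linear interpolation of $j\mapsto2^{-|j|}$, $j\in\mathbb Z$. Define
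$$m_i(*)=1,\qquad m_i(t)=\omega_t\,\varphi(\tau_i-t),$$
where $\omega_0=\omega_L=2$ and $\omega_t=1$ otherwise.

In stage $s$, call the labels in $V_s=\{*,s,\dots,L\}$ *live* and the others *dead*. If $\tau_i=s-1+y$ with $y\in[0,1]$, a dead decoy $t$ has mass $\omega_t2^{t-s}(2-y)$ and a live decoy has mass $\omega_t2^{s-1-t}(1+y)$. So the dead labels have total mass $2-y$, the live labels have total mass $2+y$, and the lane has mass $4$.

For a step of stage $s$ that takes $y$ to $y'=y+1/n_s$, put
$$(6)\qquad r=\frac{2+y'}{2+y},\qquad\kappa_i=\frac{2-y'}{2-y},\qquad\text{so that}\quad|r-\kappa_i|\le\frac3{2n_s}.$$
Set $F_i(*,*)=1$, and $F_i(t,t)=m_{i+1}(t)$ for dead $t$. For live decoys $t$, set
$$F_i(t,t)=r\,m_i(t),\qquad F_i(*,t)=m_{i+1}(t)-r\,m_i(t).$$
The last quantity is nonnegative because $(1+y')/(1+y)\ge r$. All other flows vanish. Row $*$ sums to $1+(1+y')-r(1+y)=r$. Hence $r_i(u)=r$ for every live label and $r_i(u)=\kappa_i$ for every dead label, and (4) holds. For $i\ge N_1$, let $F_i$ be diagonal and put $\kappa_i=1$.

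A *special* lane differs only in that $m_i(*)=2^{L(i-N_1)/(N-N_1)}$ for $i\ge N_1$, with $F_i$ still diagonal. In system $j$, lane $j$ is special and the other lanes are ordinary. These $2^L$ systems have the same shell lengths. In system $j$, Lemma 4.1 gives $\gamma(\mathcal A)\ge2^{-L}$, and lane $j$ has $\pi$-probability
$$(7)\qquad\frac{2^L+3}{5\cdot2^L-1}>\frac15.$$

**5. Tools for bounding the cost.** An *$S$-sampler* is like a sampler, except that it calls $S$ and is told the shell of each listed point. It may be designed for the particular example or family of examples. We prove lower bounds for $S$-samplers and then transfer them to tempered systems.

5.1. *Comparison with a kernel that reveals nothing.* Let $V\subset U$ be a set of labels with no flow to or from $U\setminus V$, and take numbers $\kappa_i\in[1/2,2]$. Define $S^\circ$ by changing the probability of a descent from $C_{i,u}$, for $u\in V$, to $a\rho\kappa_i$. The refresh probability absorbs the difference.

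The *record* of a run consists of the sampler's random bits and choices, the type of each move, and the label of each point, with labels in $V$ replaced by a blank. It determines everything the sampler sees. The *ancestry* of a point is the sequence of calls leading to it from $x_0$. We regard $x_0$ as the result of a restart.

LEMMA 5.1. (a) *Under $S^\circ$, and given the record up to any time, the blank labels along an ancestry form a Markov chain. They change by $D_i$ at descents and by $W_i$ at ascents, are unchanged at refreshes, and are drawn proportionally to $m_0|_V$ at restarts.*

(b) *Suppose that at most $B$ calls are made from points with labels in $V$. Suppose also that for each such call from a shell $i<N$, the label $u$ satisfies*
$$\mathbb E^\circ\big[(r_i(u)-\kappa_i)^2\mid\text{the record so far}\big]\le\sigma^2.$$
*Then the laws of the run under $S^\circ$ and $S$, including all labels, are within $(2a\rho B\sigma^2)^{1/2}$ in total variation.*

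PROOF. Under $S^\circ$, the probability of each move type does not depend on the blank labels. The probability of a run is therefore a function of the record times the product of the stated label transition probabilities. This proves (a).

For (b) we use the chain rule for relative entropy, as in lower bounds for bandits [1] and partition functions [8]. For one call from $C_{i,u}$ with $u\in V$ and $i<N$, the relative entropy of the outcome under $S^\circ$ with respect to $S$ is at most the $\chi^2$ divergence. This is at most
$$\frac{a\rho(r_i(u)-\kappa_i)^2}{r_i(u)}+2(a\rho)^2(r_i(u)-\kappa_i)^2\le3a\rho(r_i(u)-\kappa_i)^2.$$
Other calls contribute zero. The total is at most $3a\rho B\sigma^2$, and Pinsker's inequality completes the proof. □

5.2. *Tempered versions.*

LEMMA 5.2. *Fix $q\in\mathbb N$ and a finite family of layered or gated systems having the same $a$, $\rho$, labels and shell lengths. Each member has two tempered versions, depending on a parameter $R$, with the following properties as $R\to\infty$.*

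(a) *In the first, the $T_k$ are Metropolis kernels for $S$. The restricted gaps have lower limit at least $a\rho/4$, and $\mathbf{Gap}(\bar T_0)$ tends to its original value.*

(b) *In the second, the restricted gaps have lower limit at least $a/8$, and $\mathbf{Gap}(\bar T_0)$ tends to half its original value.*

*In both, $\delta(\mathcal A)$ and $\gamma(\mathcal A)$ tend to their original values, and symmetry and the number of modes are preserved.*

*For large $R$, a sampler of cost $q$ and error at most $1/25$ on either version of the family yields an $S$-sampler of cost at most $q$ and error at most $1/20$ on the original family. In* (a) *the sampler may also call $S$. The implication also holds if both samplers are told the modes.*

PROOF. Let $H=R^{N-i-1/2}$ on shell $i$, and take $\pi^R\propto e^{-H}$ and $\beta_k=R^{k-N}$. Then $\pi_k^R\propto\exp(-R^{k-i-1/2})$ on shell $i$, so $\pi_k^R\to\pi_k$ uniformly. This gives the claims about $\delta(\mathcal A)$, $\gamma(\mathcal A)$ and symmetry. The starting density is at most $4\pi_0^R$ for large $R$.

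(a) At index $k$, the acceptance probability of an ascent into shell $i$ tends to $1$ if $i\ge k$ and to $0$ if $i<k$. All other moves are accepted. In particular, $\bar T_0$ converges to its original value.

The matrix of the kernel restricted to $A_u$ tends to a block triangular matrix. One diagonal block is the matrix of the original $T_k|_{A_u}$ on its support. The others correspond to the cells $C_{i,u}$ with $i<k$, and have row sums at most $1-a\rho/4$ by (4). The holding probabilities are at most $1/2$, so the claim follows from continuity of eigenvalues. An $S$-sampler can simulate these kernels exactly, and $\pi^R\to\pi$ in total variation.

(b) Here we let points leave the shells $i<k$ quickly, but only along a route too long to be useful. Fix $\ell>q$. Add to each $A_u$ intervals $Z_{t,u}$ of length $R^{t-\ell-1}$, for $1\le t\le\ell$, on which $H$ takes its value on shell $N$. These have vanishing mass and are alike in all modes, so the conclusions of the first paragraph about $\delta(\mathcal A)$, $\gamma(\mathcal A)$, symmetry and the start remain true. Write $Z_{\ell+1,u}=C_{N,u}$.

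At index $k$, the *forward moves* go from $C_{i,u}$ to $Z_{1,u}$ for $i<k$, and from $Z_{t,u}$ to $Z_{t+1,u}$ for $t\le\ell$. Each has probability $1/2$ and lands uniformly. Give each reverse move the probability required by detailed balance. This is half the ratio of the $\pi_k^R$-masses of the source and destination of the forward move, and it tends to $0$. In addition, from $\mathcal X_k$ take with probability $1/2$ a Metropolis step for $\pi_k^R$ with proposal $T_k$. Otherwise hold.

For large $R$ this defines a $\pi_k^R$-reversible kernel. Its limit $T_k^\infty$ equals $(I+T_k)/2$ on $\mathcal X_k$, and elsewhere it moves forward or holds with equal probability. The limiting restricted matrices are again block triangular, with additional eigenvalues $1/2$. The limiting holding probabilities are at most $3/4$. This proves the claims about gaps.

An $S$-sampler can run the given sampler with $T_k^\infty$ in place of the true kernels. It supplies the values $\pi_k^R$, which are the same functions of the shell throughout the family. It treats points of the $Z_{t,u}$ as fictitious, and since $q<\ell$ none of them leads back to the original space. If the output is fictitious, it returns $x_0$. The two runs can be coupled to agree with probability $1-o(1)$, uniformly over samplers of cost $q$. The error is thus at most $1/25+o(1)$. □

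REMARK. Our lower bounds use only the law of the piece containing the output, and they do not depend on points being unreadable. Replace each piece by many atoms of equal mass, named by long random strings. Give unused strings density zero and let the kernels hold there. With probability tending to one, every move other than a hold returns a fresh random string, and every guessed string is unused. So an algorithm that may read names and query arbitrary strings can be simulated in the same way.

**6. Proof of Theorems 3.1 and 3.3.**

6.1. *Overview of the proof.* It suffices to obtain each of the two terms of $K$ from some example. The gate gives the term $1/(\gamma gh)$. The symmetric example gives the other term when $\gamma>1/64$, and the decoys give it when $\gamma\le1/64$. In Propositions 6.1–6.4, $q$ is the cost of an $S$-sampler with error at most $1/20$ on the example in question.

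6.2. *Bounding the cost with two modes.*

PROPOSITION 6.1. *In Section* 4.2.2, *$q\ge2/(5a\eta)$, even if the modes are revealed.*

PROOF. The starting point lies in $G_1$ with probability at most $\eta$. A call from $A_1\setminus G_1$ cannot reach $A_2$, and it reaches $G_1$ with probability at most $a\eta$. Hence $\eta+a\eta q\ge1/2-1/20$. The claim follows since $\eta\le1/32$. □

PROPOSITION 6.2. *In Section* 4.2.1 *with $\gamma'\le1/32$, $q\ge N^2/(16a\rho\gamma'\log_2^2(1/\gamma'))$.*

PROOF. Apply Lemma 5.1 with $V=U$ and $\kappa_i=1$. Under $S^\circ$ and given the record, each point has label $2$ with probability at most $\gamma'$. Since $r_i(1)=1$ and $0\le r_i(2)-1\le\log_2(1/\gamma')/N$, we may take $\sigma^2=\gamma'\log_2^2(1/\gamma')/N^2$. The output has label $2$ with probability at most $1/32$ under $S^\circ$, and at least $9/20$ under $S$. Therefore $(2a\rho q\sigma^2)^{1/2}\ge2/5$. □

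6.3. *Bounding the cost for the symmetric target.*

PROPOSITION 6.3. *In Section* 4.2.3 *with $N\ge20$, $q\ge cN^2/(a\rho)$.*

PROOF. Take $V=U$ and $\kappa_i=1$, so that Lemma 5.1 applies with $\sigma=1/N$. The function
$$f(t,z)=\frac{ze^{1-t}}{1-z+ze^{1-t}}$$
is smooth on $[0,1]^2$ and takes values in $[0,1]$. It satisfies $f(1,z)=z$ and $\partial_tf+b(z)\partial_zf=0$. Define $\Psi=f(i/N,u/N)$ on $C_{i,u}$. The mean of $\Psi$ under $\pi$ is at most $1/2$.

A descent increases $t=i/N$ by $1/N$, and increases $z=u/N$ by $1/N$ with probability $b(z)+O(1/N)$. An ascent decreases $t$ by $1/N$, and decreases $z$ by $1/N$ with probability $b(z)$. Otherwise $z$ is unchanged. By Taylor's theorem and the equation for $f$, the expected change of $\Psi$ in either move is at most $C/N^2$ in absolute value. After a restart, $\Psi$ has mean at least
$$\int_0^1f(0,z)\,dz-\frac1N=\frac{e(e-2)}{(e-1)^2}-\frac1N\ge0.61.$$

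Let $d$ be the total number of descents in the run. Since its last restart, the ancestry of the output $Y$ contains at most $d$ descents, and so at most $d$ ascents. Lemma 5.1(a) gives
$$\mathbb E^\circ[\Psi(Y)\mid\text{record}]\ge0.61-2Cd/N^2.$$
Moreover $\mathbb E^\circ d\le a\rho q$. Under $S$ we have $\mathbb E\Psi(Y)\le0.55$, so Lemma 5.1(b) yields
$$0.06\le2C\,\frac{a\rho q}{N^2}+\left(\frac{2a\rho q}{N^2}\right)^{1/2}.$$
This proves the claim. □

6.4. *Bounding the cost in the presence of decoys.* The stages become shorter, so it becomes easier to tell live labels from dead ones. However, under $S^\circ$ a listed point is live with geometrically decreasing probability, and this outweighs the shortening.

PROPOSITION 6.4. *For the family of Section* 4.2.4, *$q\ge c\,2^LN^2/(a\rho)$.*

PROOF. Let $\mathbb P_j$ be the law of the run in system $j$, and let $\mathbb P_\varnothing$ be its law when every lane is ordinary. Apply Section 5.1 with $V$ equal to lane $j$ and with the $\kappa_i$ of Section 4.2.4. Ordinary and special lanes have the same $m_0$, $D_i$ and $W_i$. So $\mathbb P_j$ and $\mathbb P_\varnothing$ lead to the same comparison law $\mathbb P_j^\circ$.

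We first find the law of the blank labels under $\mathbb P_j^\circ$. On the lane, put $\mu_0=m_0/4$ and $\mu_{i+1}=\mu_iD_i$. Suppose that at a step of stage $s$ we have $\mu_i=\theta m_i$ on $V_s$ for some $\theta$. The flow does not mix live and dead labels, and $r_i(u)=r$ on $V_s$. Thus $\mu_{i+1}=(\theta/r)m_{i+1}$ on $V_s$, and for $u\in V_s$,
$$(\mu_{i+1}W_i)(u)=\frac\theta r\sum_vF_i(u,v)=\mu_i(u).$$
On dead labels, and on all labels for $i\ge N_1$, both $D_i$ and $W_i$ are the identity. Since $V_{s+1}\subset V_s$, induction shows that $\mu_i$ is proportional to $m_i$ on $V_s$ throughout stage $s$, and that $\mu_{i+1}W_i=\mu_i$ for every $i$. By Lemma 5.1(a), a point of lane $j$ in shell $i$ therefore has label law $\mu_i$ given the record, whatever its ancestry.

Initially $\mu_0(V_1)=1/2$. At the end of stage $s<L$, decoy $s$ carries one third of the live mass. Hence $\mu_i(V_s)=\frac12(\frac23)^{s-1}$ in stage $s$, and (6) gives
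$$\sum_u\mu_i(u)(r_i(u)-\kappa_i)^2\le\frac12\left(\frac23\right)^{s-1}\frac9{4n_s^2}\le\frac{675}{N^2}\left(\frac{24}{25}\right)^s.$$
For $i\ge N_1$ the sum vanishes in an ordinary lane. In a special lane only $*$ contributes, with $\mu_i(*)=\frac14(\frac23)^L$ and $0\le r_i(*)-1\le2L/N$. The sum is then at most $L^2(\frac23)^L/N^2\le4/N^2$. So we may take $\sigma^2=675/N^2$ in both comparisons.

Put $B=10^{-7}N^2/(a\rho)$. Let $E_j$ be the event that at most $B$ calls are made from lane $j$ and the output is not in lane $j$. This event is determined by the run stopped just before the number of calls from lane $j$ would exceed $B$. Applying Lemma 5.1(b) twice to the stopped run,
$$|\mathbb P_j(E_j)-\mathbb P_\varnothing(E_j)|\le2(2a\rho B\sigma^2)^{1/2}\le1/20.$$
By (7), $\mathbb P_j(E_j)\le4/5+1/20$. Hence $\mathbb P_\varnothing(E_j^c)\ge1/10$ for every $j$. In any run, at most $q/B+1$ of the events $E_j$ fail. Therefore $q/B+1\ge2^L/10$, and since $L\ge5$ we obtain $q\ge2^LB/16$. □

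6.5. *Completion of the proofs.* Fix a sampler of cost $q$ as in Theorem 3.1, and set
$$\rho=4\delta,\qquad a=16g,\qquad\gamma'=\min\{1,2\gamma\},\qquad\eta=16\gamma'h.$$
If $\gamma\le1/64$, also set $L=\lfloor\log_2(1/\gamma)\rfloor-1$. Then $5\le L\le N/4$ and $2\gamma\le2^{-L}\le4\gamma$. All these choices are admissible by (3).

By Lemma 4.1, (5) and Lemma 5.2(b), the tempered versions of our examples satisfy (2) for large $R$. Indeed, each inequality is strict in the limit, except possibly the one for $\gamma$ when the target is symmetric, and then $\gamma(\mathcal A)=1$ exactly. So the propositions above apply to $q$.

Proposition 6.1 gives $q\ge c/(\gamma gh)$. The bound $q\ge cN^2/(\gamma\delta g)$ follows from Proposition 6.3 if $\gamma>1/64$, and from Proposition 6.4 if $\gamma\le1/64$. This proves Theorem 3.1. When $\gamma=1$ both examples used are symmetric, which proves Theorem 3.3(a).

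For Theorem 3.3(b), use Lemma 5.2(a) instead, with $\rho=1/32$ and $a=256g$. The restricted gaps have lower limit at least $2g$, and $\delta(\mathcal A)$ has limit at least $1/96$.

For Theorem 3.3(c), the term in $1/h$ follows from Proposition 6.1 in both cases. When $J=2$, the other term follows from Proposition 6.2. When the modes are revealed, use Section 4.2.4 with the decoys deleted and $N_1=0$, so that each lane is a single mode. The record then determines the modes. We still have $\gamma(\mathcal A)\ge2^{-L}$, and the special lane has probability at least $1/2$. The last paragraph of the proof of Proposition 6.4 applies with $\sigma=L/N$ and $B=10^{-7}N^2/(a\rho L^2)$. It gives $q\ge c\,2^LN^2/(a\rho L^2)$, as required. □

## APPENDIX: PROOFS OF THE UPPER BOUNDS

We use the following form of the decomposition theorem of Caracciolo, Pelissetto and Sokal, published in [12] (see [18], Theorem 5.2). If $P$ is reversible and nonnegative definite, then
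$$\mathbf{Gap}(P)\ge\tfrac12\mathbf{Gap}(\bar P)\min_j\mathbf{Gap}(P|_{A_j}).$$
Applied to $(I+T_0)/2$, it shows that (2) implies $\mathbf{Gap}(T_0)\ge gh/4$.

LEMMA A.1. *Let $P$ be $\mu$-reversible and nonnegative definite, and let $\alpha$ be a function with values in $[0,1]$ and mean $p>0$ under $\mu$. Start from a law with density at most $M$ with respect to $\mu$. In each of at most $n$ rounds, take $t$ steps of $P$ and then stop with probability $\alpha(x)$, where $x$ is the current point. The law of the final point is within $(1-p)^n+nMe^{-t\,\mathbf{Gap}(P)}$ of $\alpha\mu/p$ in total variation.*

PROOF. The mass that has not stopped before a given round has a density $\phi\le M$. Hence
$$\Big\|P^t\phi-\int\phi\,d\mu\Big\|_{L_1(\mu)}\le Me^{-t\,\mathbf{Gap}(P)}.$$
Replace the $t$ steps by an independent draw from $\mu$, one round at a time, beginning with the last. Each replacement changes the final law by at most this amount. The resulting procedure is rejection sampling with $n$ trials. □

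PROOF OF THEOREM 3.2. Write $f_k=f(\cdot,k)$, and let $f_{kj}$ be its mean under $\pi_k$ conditioned on $A_j$. Put $\nu_k=\min\{\pi_{k-1},\pi_k\}$ and
$$v_k=\sum_j\int_{A_j}(f_k-f_{kj})^2\pi_k\,d\lambda,\qquad d_k=\int(f_k-f_{k-1})^2\nu_k\,d\lambda.$$
Summing the Poincaré inequalities of the restricted kernels gives $v_k\le\mathcal E_{T_k}(f_k)/g$. Also
$$\mathcal E_T(f)=\sum_kw_k\mathcal E_{T_k}(f_k),\qquad\mathcal E_G(f)=\sum_kw_k\int(f_k-Gf)^2\pi_k\,d\lambda,$$
where $Gf$ depends only on $x$. Since $w_k\ge1/(3N)$, it follows that
$$(8)\qquad\sum_kv_k\le3N\mathcal E_T(f)/g,\qquad\sum_kd_k\le12N\mathcal E_G(f).$$

On $A_j$, write
$$f_{kj}-f_{k-1,j}=(f_{kj}-f_k)+(f_k-f_{k-1})+(f_{k-1}-f_{k-1,j}).$$
Square this, integrate against $\nu_k$, and use $\nu_k[A_j]\ge\delta\pi_k[A_j]$ to obtain
$$\sum_j\pi_k[A_j](f_{kj}-f_{k-1,j})^2\le\frac3\delta(v_k+d_k+v_{k-1}).$$
For $k\le l$ we have $\pi_l[A_j]\le\pi_k[A_j]/\gamma$. Let $\bar f_0$ be the $\pi_0$-mean of $f_0$. Telescoping and the Cauchy–Schwarz inequality give, for every $l$,
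$$\int(f_l-\bar f_0)^2\pi_l\,d\lambda\le v_l+\frac{6N}{\gamma\delta}\Big(2\sum_kv_k+\sum_kd_k\Big)+\frac2\gamma\mathrm{Var}_{\pi_0}(f_0).$$
Average this with weights $w_l$, and use (8) and $\mathbf{Gap}(T_0)\ge gh/4$. Then
$$\mathrm{Var}(f)\le\left(\frac1g+\frac{36N^2}{\gamma\delta g}+\frac8{w_0\gamma gh}\right)\mathcal E_T(f)+\frac{72N^2}{\gamma\delta}\mathcal E_G(f).$$
Expanding the product expresses $P_w$ as an average of eight kernels that preserve the stationary law, among them $T$ and $G$. Hence $\mathcal E_{P_w}\ge(\mathcal E_T+\mathcal E_G)/8$. The bound on the gap follows since $8\cdot72<2^{10}$.

For the sampler, take $w_0=w_N=N/(3N-1)$ and $w_k=1/(3N-1)$ otherwise, so that $\mathbf{Gap}(P_w)\ge c/K$. Start from $(x_0,0)$ and apply Lemma A.1 with $M=12$, $\alpha=\mathbf 1_{\{k=N\}}$ and $p\ge1/3$. It suffices to take $n=O(\log(2/\varepsilon))$ and $t=O(K\log(2/\varepsilon))$. □

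PROOF OF PROPOSITION 3.1. Since $\gamma=1$, the mode probabilities do not depend on $k$. Run $(I+T_0)/2$ for $O(1/(gh))$ steps to obtain a point whose law is within $1/50$ of $\pi_0$, and let $A$ be its mode. The sampler can simulate $T_k|_A$.

For $k=0,\dots,N$ in turn, apply Lemma A.1 to $(I+T_k|_A)/2$. Use $\alpha=\min\{1,\pi_{k+1}/\pi_k\}$ for $k<N$, and $\alpha=1$ for $k=N$. Then $p\ge\delta$. For $k<N$, the ideal output of stage $k$ has density at most $1/\delta$ with respect to $\pi_{k+1}$ conditioned on $A$, so we may take $M=1/\delta$ throughout. With
$$n=O(\delta^{-1}\log(2N)),\qquad t=O(g^{-1}\log(2N/\delta)),$$
each stage adds an error of at most $1/(50(N+1))$. The ideal output of the last stage has law $\pi$. □
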